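# How Far Can a CSP Be Folded?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Raghavendra and Steurer round the basic semidefinite program (SDP) of every constraint satisfaction problem (CSP), and approximate its integrality gap, by folding each instance onto $\exp(\mathrm{poly}(1/\varepsilon))$ variables at a loss of $\varepsilon$ in SDP value. We determine how far this construction can be improved.

Suppose that constraints of total weight $\delta\le\varepsilon$ may be discarded. For fixed arity and alphabet, we show that $\exp(O(\varepsilon^{-2}\log\frac1\delta\log\frac1\varepsilon))$ variables suffice. For small $\varepsilon$, Max 2-Sat requires this many, up to the constant in the exponent. We also determine the order of the exponent for every set of predicates on two Boolean variables. With no loss in SDP value, a fixed Boolean CSP requires linearly many variables, for every $\delta<1/6$.

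For the basic linear program (LP), removing the loss makes the integrality gap uncomputable. Given finitely many $[0,1]$-valued payoff functions, of unrestricted arity and alphabet, no algorithm can tell whether every instance of LP value 1 has optimum at least 0.99, or such instances have optima as low as 0.01. The corresponding question for the SDP remains open.

*Keywords—* constraint satisfaction, semidefinite programming, variable folding, dimension reduction, integrality gap, undecidability.

## 1. Introduction

The integrality gap of a relaxation is a worst case over instances of every size, so it is not obvious that it can be computed or matched by an algorithm. For CSPs, Raghavendra and Steurer [19] addressed both issues by shrinking an arbitrary instance to constant size. Their reduction has two steps.

*Discarding:* A set of constraints of small total weight is deleted.

*Folding:* The variables are partitioned into classes, and each class becomes a single variable.

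They showed that $\exp(\mathrm{poly}(kq/\varepsilon))$ classes preserve the value of the basic SDP up to $\varepsilon$, where $k$ is the arity and $q$ the alphabet size. We call the resulting instance a *model*. Solving the model exhaustively rounds the SDP, and enumerating all models approximates its gap. Under the Unique Games Conjecture, this gap is the threshold of efficient approximation [18]. Yoshida [21] carried the method over to the basic LP.

Two questions determine the reach of the method. How large must a model be? And what happens when no loss in the value of the relaxation is allowed?

The authors of [19] compare their models with the weak regularity partitions of Frieze and Kannan [9]. For those partitions, Conlon and Fox [6] proved that $2^{\Theta(\varepsilon^{-2})}$ is the right size. We know of no comparable result for folding. Optimal bounds are known for dimension reduction and for sketching inner products [12], [14], [1]. They do not settle the matter, because a folded instance may use a new SDP solution, in any dimension. Other work studies the loss caused by a rank constraint. For Max Cut and related programs, rank $r$ costs $O(1/r)$ [5], [17]. Liu, Ma and Zhang [15] allow inequalities on off-diagonal entries, with bounds that depend on the degrees in the constraint graph.

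On the second question, the closest work is that of Larrauri [13], who proved it undecidable whether the basic LP solves a given promise CSP. His theorem concerns satisfying every constraint. It does not rule out approximating the fraction that can be satisfied, which is the task considered in [19].

### 1.1. Results

Let $\mathcal P$ be an instance of a CSP $\Lambda$. Obtain $\mathcal P'$ by discarding constraints of weight at most $\delta$, and let $\mathcal P'/\phi$ be a folding of it. We call $\mathcal P'/\phi$ an *$(\varepsilon,\delta)$-model* of $\mathcal P$ if
$$\mathrm{sdp}(\mathcal P'/\phi)\ge\mathrm{sdp}(\mathcal P)-\varepsilon .$$
Let $F_\Lambda(\varepsilon,\delta)$ be the least $K$ such that every instance has such a model on at most $K$ variables. For fixed $k$ and $q$, the proof in [19] gives $\log F_\Lambda(\varepsilon,\varepsilon)=O(\varepsilon^{-6}\log\frac1\varepsilon)$.

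In the next two theorems, $0<\delta\le\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$.

**Theorem 1.1:** For every CSP $\Lambda$ of arity $k$ and alphabet size $q$,
$$\log F_\Lambda(\varepsilon,\delta)=O_{k,q}\big(\varepsilon^{-2}\log\tfrac1\delta\,\log\tfrac1\varepsilon\big).$$
For Max 2-Sat, $\log F_\Lambda(\varepsilon,\delta)=\Omega\big(\varepsilon^{-2}\log\frac1\delta\log\frac1\varepsilon\big)$.

Thus the optimal dependence on $\varepsilon$ in the folding theorem [19, Theorem 4.2] is $\exp(\Theta(\varepsilon^{-2}\log^2\frac1\varepsilon))$. The lower bound holds for all foldings, however they are found. It makes no claim about rounding algorithms that do not build a model.

Some CSPs have smaller models. Call a predicate $P(x,y)$ on $\{0,1\}^2$ *supermodular* if the coefficient of $xy$ in its multilinear expansion is nonnegative.

**Theorem 1.2:** Let $\Lambda$ be a set of nonconstant predicates on two Boolean variables.

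1) If all its predicates accept $(0,0)$, or all accept $(1,1)$, or all are supermodular, then $F_\Lambda(0,0)\le2$.
2) Otherwise, if $\Lambda\subseteq\{=,\ne\}$, then $\log F_\Lambda(\varepsilon,\delta)=\Theta(\varepsilon^{-1}\log\frac1\varepsilon)$.
3) In every other case, $\log F_\Lambda(\varepsilon,\delta)=\Theta(\varepsilon^{-2}\log\frac1\delta\log\frac1\varepsilon)$.

The first case is the tractable side of Creignou's dichotomy [7]. Max Cut falls in the second case and Max DiCut in the third.

One might hope to preserve the SDP value exactly by discarding more constraints. This fails even at value 1.

**Theorem 1.3:** There is a CSP with two Boolean predicates of arity 6 with the following property. For every $n$, it has an instance on $3n+3$ variables with SDP value 1, all of whose $(0,\delta)$-models with $\delta<1/6$ have more than $2n/3$ variables.

This leaves open whether a different method could compute gaps without the loss. For the basic LP, we rule out every method. Consider payoffs with maximum value 1, and define
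$$S^{\mathrm{lp}}_\Lambda(c)=\inf\{\mathrm{opt}(\mathcal P):\ \mathrm{lp}(\mathcal P)\ge c\},$$
with $\inf\emptyset=1$. When $c<1$ the loss is harmless. A satisfiable constraint on new variables, given weight $\varepsilon/(1-c)$, brings the value of a model back to $c$. Enumerating models therefore computes $S^{\mathrm{lp}}_\Lambda(c)$ to any accuracy. At $c=1$ this repair is unavailable.

**Theorem 1.4:** Fix a rational $0<\gamma<1/2$. No algorithm, given a finite set $\Lambda$ of payoff functions with values in $\{0,1-\gamma/3,1\}$, distinguishes
$$S^{\mathrm{lp}}_\Lambda(1)\ge1-\gamma\qquad\text{from}\qquad S^{\mathrm{lp}}_\Lambda(1)\le\gamma .$$
The arity and alphabet are part of the input.

**Corollary 1.5:** For the sets $\Lambda$ in Theorem 1.4 with $S^{\mathrm{lp}}_\Lambda(1)\le\gamma$, no computable function of $\Lambda$ bounds the number of variables in the smallest instance with $\mathrm{lp}=1$ and $\mathrm{opt}<1-\gamma$.

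We do not know whether Theorem 1.4 holds for the basic SDP, or for $\{0,1\}$-valued payoffs.

## 2. Proof Overview

The upper bound follows the plan of [19]: project the vectors randomly, round them to a net, and repair the solution. The repair in [19] turns an error $\eta$ into a loss of order $\sqrt\eta$. We make the loss linear in $\eta$ and use exponential tail bounds for the projection.

For the lower bound, we use a discretized Gaussian graph of the kind studied by Feige and Schechtman [8]. A solution of a folded instance is then a function $u$ on Gaussian space that takes few values. A spectral inequality shows that a nearly optimal $u$ is close to an affine map. If the linear part of this map needs $D$ directions, approximating it takes $\Omega(D\log\frac1\varepsilon)$ bits.

It remains to bound $D$. In our Max 2-Sat instance, $\langle u(x),u(y)\rangle$ must be nonnegative on all but an $O(\delta)$ fraction of the edges, while its mean is $O(\varepsilon)$. We change the correlation of $x$ and $y$ by $\Theta(\varepsilon)$ in just those $D$ directions. The inner product then becomes negative with probability at least $1/2$. This change has relative entropy $O(\varepsilon^2D)$, so $D=\Omega(\varepsilon^{-2}\log\frac1\delta)$. Related comparisons between correlated sources appear in communication lower bounds [11].

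At value exactly 1, local distributions can be made to obey exact linear equations, and so they can carry numbers of unbounded precision. Theorem 1.3 uses this to store all the fractions $x/n$.

For Theorem 1.4, the LP marginals store elements $u_1,\dots,u_r,w$ of a torus. We design a test that some coloring passes if $w$ lies outside the subgroup generated by the $u_i$. If $w$ lies inside, the expansion argument of Margulis [16] shows that every coloring fails almost always, however large the coefficients expressing $w$ may be. Subgroup membership can express both multiplication and comparison of heights of rational numbers. Systems of such conditions are undecidable by a theorem of Garcia-Fritz, Pasten and Vidaux [10].

## 3. Preliminaries

### 3.1. Constraint Satisfaction Problems

A CSP $\Lambda$ is a finite set of payoff functions with values in $[-1,1]$, each taking at most $k$ arguments from $[q]$. A constraint $P$ is a payoff function together with a tuple of variables, possibly repeated. We write $V(P)$ for the set of variables in the tuple.

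An instance $\mathcal P$ is a finitely supported distribution on constraints, and $\mathrm{opt}(\mathcal P)$ is the largest expected payoff of an assignment. Discarding means conditioning on the remaining constraints. The folding $\mathcal P/\phi$ replaces each variable $i$ by $\phi(i)$.

### 3.2. The Relaxations

Both relaxations choose a distribution $\mu_P$ on $[q]^{V(P)}$ for each constraint, and maximize $\mathbb E_{P}\mathbb E_{x\sim\mu_P}P(x)$.

The basic LP, with value $\mathrm{lp}(\mathcal P)$, requires each variable to have the same marginal in all its constraints. The basic SDP, called $\mathrm{SDP}_{\rm gen}$ in [19], has value $\mathrm{sdp}(\mathcal P)$. It requires a unit vector $v_0$ and vectors $v_{i,a}$ with
$$\langle v_{i,a},v_{j,b}\rangle=\mu_P(x_i=a,\ x_j=b),\tag{1}$$
$$\langle v_{i,a},v_0\rangle=\mu_P(x_i=a)\tag{2}$$
for all $P$, all $i,j\in V(P)$ and all $a,b\in[q]$.

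Logarithms are natural. Implicit constants are absolute unless indicated otherwise.

## 4. The Size of a Model

Theorems 1.1 and 1.2 follow from two statements. The first sharpens [19, Theorem 4.6] and is proved in the Appendix.

**Theorem 4.1 (Linear robustness):** Suppose that vectors $w_{i,a}$ and distributions $\mu_P$ of value $\alpha$ satisfy every equation (1) up to an additive error $\eta$. Then $\mathrm{sdp}(\mathcal P)\ge\alpha-O(k^2q^4\eta)$.

For the second, let $\nu_0$ be the law of a jointly Gaussian pair $(x,y)$ of standard Gaussian vectors in $\mathbb R^n$ with $\mathbb E\,yx^T=-I/2$.

**Theorem 4.2:** Let $u$ be a measurable map from $\mathbb R^n$ to a Euclidean space, taking at most $K$ values. Put $Z=\langle u(x),u(y)\rangle$ for $(x,y)\sim\nu_0$. Let $0<\beta\le\tau$, with $\tau$ below a sufficiently small absolute constant.

1) If $\|u\|=1$ everywhere and $\mathbb EZ\le-\frac12+\tau$, then $\log K=\Omega(\tau^{-1}\log\frac1\tau)$.
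2) Suppose $\|u\|^2=\langle u,v_0\rangle$ everywhere, for a unit vector $v_0$, and
$$\mathbb E\|u\|^2-3\,\mathbb EZ\ge\tfrac13-\tau,\qquad\Pr\{Z<0\}\le\beta .$$
Then $\log K=\Omega(\tau^{-2}\log\frac1\beta\log\frac1\tau)$.

We prove Theorem 4.2 in Section 5.

### 4.1. Proof of Theorem 1.1

*Upper bound:* Take an optimal SDP solution. For a large constant $C$, set
$$\eta=\varepsilon/(Ck^2q^4),\qquad d=\lceil C\eta^{-2}\log(kq/\delta)\rceil .$$
Apply a random matrix $\Phi$ with $d$ rows and independent $N(0,1/d)$ entries to all the vectors. By the standard Johnson–Lindenstrauss estimate, a given inner product changes by more than $\eta$ with probability at most $4e^{-\Omega(\eta^2d)}$. Also give every variable an independent uniform tag from a set of size $\lceil10k^2/\delta\rceil$.

Call a constraint *bad* if one of its inner products in (1) changes by more than $\eta$, or if two of its distinct variables have the same tag. Each constraint is bad with probability at most $\delta/10$. Fix an outcome in which the bad constraints have weight at most $\delta/10$, and discard them. The value of the local distributions drops by at most $\varepsilon/5$.

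The projected vectors in the remaining constraints have norm at most 2. Round them to an $\eta$-net of that ball with at most $(5/\eta)^d$ points. Merge variables that have the same tag and the same $q$ net points. Variables in no remaining constraint may join any class.

Because of the tags, no two variables of one constraint are merged. The local distributions therefore pass to the folded instance, where we average them if several constraints coincide. They satisfy (1) up to $5\eta$. By Theorem 4.1, the folded instance is an $(\varepsilon,\delta)$-model. It has at most $\lceil10k^2/\delta\rceil(5/\eta)^{qd}$ variables, as required.

*The Gaussian graph:* Partition the unit sphere of $\mathbb R^n$ into finitely many measurable cells and choose a point in each. Write $\hat x$ for the chosen point in the cell of $x/\|x\|$. For large $n$ and small cells,
$$\Pr_{\nu_0}\big\{|\langle\hat x,\hat y\rangle+\tfrac12|\le\delta\big\}\ge1-\delta .$$
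A random vertex of the graph $G$ is $\hat x$. A random edge is $(\hat x,\hat y)$ conditioned on this event.

*Lower bound:* The Max 2-Sat instance has one variable per vertex. With probability $1/4$, its clause is $(i\vee i)$ for a random vertex $i$. With probability $3/4$, it is $(\neg i\vee\neg j)$ for a random edge $(i,j)$.

Let $p/(1-p)=\frac12+\delta$, take $v_0$ orthogonal to $\mathbb R^n$, and set
$$v_{\hat x,1}=pv_0+\sqrt{p(1-p)}\,\hat x,\qquad v_{\hat x,0}=v_0-v_{\hat x,1}.$$
On every edge, $z=\langle v_{\hat x,1},v_{\hat y,1}\rangle$ lies in $[0,\delta/2]$. The four local probabilities $z,\ p-z,\ p-z,\ 1-2p+z$ are nonnegative. So this solution is feasible, and its value is at least $5/6-\delta$.

Now take an $(\varepsilon,\delta)$-model on $K$ variables and an optimal SDP solution for it. Define $u(x)=v_{\phi(\hat x),1}$, using $0$ for classes that occur in no remaining constraint. Then $\|u\|^2=\langle u,v_0\rangle$, and in particular $\|u\|\le1$.

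On each remaining edge, $Z$ is a local probability. Hence $\Pr\{Z<0\}\le3\delta$. The value of the solution is within $O(\delta)$ of
$$\tfrac14\mathbb E\|u\|^2+\tfrac34(1-\mathbb EZ),$$
so $\mathbb E\|u\|^2-3\,\mathbb EZ\ge\frac13-O(\varepsilon)$. Apply part 2 of Theorem 4.2 with $\beta=3\delta$ and $\tau$ a large constant multiple of $\varepsilon$. ■

### 4.2. Proof of Theorem 1.2

*Case 1:* It suffices to show $\mathrm{opt}=\mathrm{sdp}$, since we can then fold according to an optimal assignment. This is clear if a constant assignment satisfies everything. In the supermodular case, choose one uniform threshold in $[0,1]$ and set $x_i=1$ when $\|v_{i,1}\|^2$ exceeds it. This preserves the marginals and maximizes every $\mathbb E\,x_ix_j$ subject to them. No constraint loses value.

*Case 2:* Here $\Lambda$ contains $\ne$. The objective depends only on the unit vectors $v_i=v_{i,1}-v_{i,0}$, and any unit vectors orthogonal to $v_0$ give a feasible solution.

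Max Cut on $G$ has SDP value at least $3/4-\delta$. As above, a model gives a map $u$ to unit vectors with $\mathbb EZ\le-\frac12+O(\varepsilon)$. Part 1 of Theorem 4.2 proves the lower bound.

For the upper bound, take $d=\lceil4/\varepsilon\rceil$ and replace $v_i$ by $\Phi v_i/\|\Phi v_i\|$. For a standard Gaussian $g\in\mathbb R^d$, the linear Hermite part of $g/\|g\|$ has squared norm $(\mathbb E\|g\|)^2/d\ge1-1/d$. So the expectation of each new inner product is within $2/d$ of the old one. Fix a projection whose value is at least the expectation, and fold along an $\varepsilon/4$-net of the sphere. This uses $O(1/\varepsilon)^d$ classes and loses at most $\varepsilon$.

*Case 3:* The upper bound is Theorem 1.1. For the lower bound we simulate Max 2-Sat.

A *gadget* for a function $g$ is a positively weighted list of constraints on the arguments of $g$ and on private auxiliary variables. Its payoff, maximized over the auxiliary variables, must equal $g$ plus a constant. Each auxiliary variable must have exactly one neighbor, which is an argument of $g$.

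We first find gadgets for $x$ and $1-x$.

- Suppose $\Lambda$ contains $\ne$. It also contains a predicate $P$ that is not invariant under negating both arguments, so $P(x,x)$ or $P(x,1-x)$ is nonconstant. The constraint $x\ne y$ with weight 2, together with one copy of $P$ on arguments from $\{x,y\}$, gives either desired function.
- Suppose $\Lambda$ does not contain $\ne$, and take $P\in\Lambda$ with $P(0,0)=0$. If $P(1,1)=1$, then $P(x,x)=x$. Otherwise $P$ is $x\wedge\neg y$ up to the order of its arguments, and maximizing over $y$ gives $x$. A predicate rejecting $(1,1)$ gives $1-x$ in the same way.

Some predicate in $\Lambda$ has a negative coefficient of $xy$. Cancelling its linear terms with these gadgets and rescaling gives a gadget for $1-xy$.

The gadgets are also exact for the SDP. All constraints on one pair of variables share a local distribution, so a gadget's SDP payoff is at most that of $g$ plus the constant. Equality is attained by making each auxiliary variable the optimal function of its neighbor.

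Replace each clause of the instance in Section 4.1 by its gadget, and normalize. Discarding weight $\delta$ damages the gadgets of clauses of total weight $O(\delta)$. Discarding those clauses turns an $(\varepsilon,\delta)$-model of the new instance into an $(O(\varepsilon),O(\delta))$-model of the old one, with no more variables. ■

## 5. Quantization & Tilting

In this section we prove Theorem 4.2. Write
$$u(x)=\bar u+Ax+R(x)$$
for the decomposition into Hermite degrees $0$, $1$ and at least $2$. Put $B=A^TA$, $\sigma=\|B\|_F$ and $W=\mathbb E\|R\|^2$. Rotate the coordinates so that $B$ is diagonal, with entries $\lambda_i\ge0$. In both parts of the theorem $\|u\|\le1$, so $\operatorname{tr}B\le1$. Also $\|A\|_{\rm op}^2\le\sigma$.

Under $\nu_0$, Hermite degree $\ell$ has eigenvalue $(-1/2)^\ell$. Since $\mathbb E\|u\|^2=\|\bar u\|^2+\operatorname{tr}B+W$,
$$\mathbb EZ\ \ge\ \|\bar u\|^2-\tfrac12\operatorname{tr}B-\tfrac18W\ =\ \tfrac32\|\bar u\|^2-\tfrac12\mathbb E\|u\|^2+\tfrac38W.\tag{3}$$
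For independent standard Gaussian vectors $a,b$, Jensen's inequality gives
$$\mathbb E|a^TBb|=\sqrt{2/\pi}\;\mathbb E\|Ba\|\ \ge\ \tfrac2\pi\sigma .\tag{4}$$

### 5.1. Quantization

**Lemma 5.1:** Suppose $\operatorname{tr}B\ge1/5$ and $W\le\omega\le1/100$. Then there is a coordinate projection $\Pi$, of some rank $D$, with
$$\operatorname{tr}(B\Pi)\ge\tfrac1{10},\qquad\log K\ge\tfrac D4\log\tfrac1\omega .$$

*Proof:* Let $m_i=\mathbb E\operatorname{Var}(x_i\mid u(x))$. Conditional expectation minimizes squared error, so
$$\sum_i\lambda_im_i=\mathbb E\|Ax-\mathbb E[Ax\mid u(x)]\|^2\le\mathbb E\|Ax-(u(x)-\bar u)\|^2\le\omega .$$
Let $\Pi$ project onto the coordinates $J=\{i:m_i\le\sqrt\omega\}$. The other coordinates contribute at most $\sqrt\omega\le1/10$ to $\operatorname{tr}B$.

The second claim is the usual Gaussian rate–distortion estimate. The conditional differential entropy of $x_i$ given $u(x)$ is at most $\frac12\log(2\pi e\,m_i)$. By subadditivity,
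$$\log K\ge I(x_J;u(x))\ge\sum_{i\in J}\tfrac12\log\tfrac1{m_i}\ge\tfrac D4\log\tfrac1\omega .\qquad■$$

*Proof of Theorem 4.2, part 1:* By (3), $\|\bar u\|^2$ and $W$ are $O(\tau)$. Hence $\operatorname{tr}B=1-O(\tau)$, and
$$\mathbb E(\|Ax\|-1)^2\le\mathbb E\|\bar u+R(x)\|^2=O(\tau).$$
By Cauchy–Schwarz, $\mathbb E\big|\|Ax\|^2-1\big|=O(\sqrt\tau)$.

The vectors $x_\pm=(a\pm b)/\sqrt2$ are standard Gaussians, and $\|Ax_+\|^2-\|Ax_-\|^2=2a^TBb$. So (4) gives $\sigma=O(\sqrt\tau)$. The projection from Lemma 5.1 satisfies $\frac1{10}\le\operatorname{tr}(B\Pi)\le\sigma\sqrt D$. Thus $D=\Omega(1/\tau)$, and the lemma gives the claim. ■

### 5.2. Tilting

From now on, assume the hypotheses of part 2.

**Lemma 5.2:** The quantities $\mathbb E|Z|$, $W$ and $\sigma$ are $O(\tau)$, and $\operatorname{tr}B\ge1/5$.

*Proof:* Since $\langle\bar u,v_0\rangle=\mathbb E\|u\|^2$, inequality (3) rearranges to
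$$\mathbb EZ+3\|\bar u-v_0/3\|^2+\tfrac34W\ \le\ 3\,\mathbb EZ-\mathbb E\|u\|^2+\tfrac13\ \le\ \tau .$$
As $|Z|\le1$, we have $\mathbb E|Z|\le\mathbb EZ+2\beta$. So $\mathbb E|Z|$, $W$ and $\|\bar u-v_0/3\|^2$ are all $O(\tau)$. Consequently $\operatorname{tr}B\ge\frac29-O(\sqrt\tau)\ge\frac15$.

To bound $\sigma$, take independent standard Gaussians $g,g_1,\dots,g_4$, and let
$$x=\frac{g+g_1}{\sqrt2},\quad x'=\frac{g+g_2}{\sqrt2},\quad y=\frac{-g+g_3}{\sqrt2},\quad y'=\frac{-g+g_4}{\sqrt2}.$$
Each of the pairs $(x,y),(x,y'),(x',y),(x',y')$ has law $\nu_0$. Therefore
$$\mathbb E\,|\langle u(x)-u(x'),\,u(y)-u(y')\rangle|\le4\,\mathbb E|Z| .$$
The difference $a=x-x'$ is a standard Gaussian independent of $(y,y')$. Likewise $b=y-y'$ is a standard Gaussian independent of $(x,x')$.

Expand the inner product. Its linear–linear term is $a^TBb$. By the independence just noted, each mixed term has $L^2$ norm at most $2\sqrt{\sigma W}$. The last term has $L^1$ norm at most $4W$. Now (4) gives $\sigma=O(\tau+\sqrt{\sigma\tau})$, so $\sigma=O(\tau)$. ■

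Fix $\Pi$ and $D$ from Lemma 5.1, applied with $\omega=O(\tau)$. For $0\le t\le1/4$, put $C_t=I/2+t\Pi$. Let $\nu_t$ be the jointly Gaussian law with standard marginals and $\mathbb E\,yx^T=-C_t$.

**Lemma 5.3:** For an absolute constant $C$,
$$\mathbb E_{\nu_t}\big|Z+t\operatorname{tr}(B\Pi)\big|\le C(\tau+t\sqrt\tau).$$

*Proof:* We have
$$Z=\langle\bar u,u(x)+u(y)\rangle-\|\bar u\|^2+x^TBy+\langle R(x),Ay\rangle+\langle R(y),Ax\rangle+\langle R(x),R(y)\rangle .$$
Under $\nu_t$, the term $x^TBy$ has mean $-\frac12\operatorname{tr}B-t\operatorname{tr}(B\Pi)$ and variance at most $2\sigma^2$. The last term has $L^1$ norm at most $W$.

Write $y=-C_tx+(I-C_t^2)^{1/2}g$, with $g$ a standard Gaussian independent of $x$. This shows that
$$\mathbb E_{\nu_t}\big|\langle R(x),Ay\rangle+\tfrac12\langle R(x),Ax\rangle\big|\le t\sqrt W+\sqrt{\sigma W}.$$
The same bound holds with $x$ and $y$ exchanged. Define
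$$h(x)=\langle\bar u,u(x)\rangle-\tfrac12\|\bar u\|^2-\tfrac12\langle R(x),Ax\rangle-\tfrac14\operatorname{tr}B,$$
which does not depend on $t$. By Lemma 5.2, the estimates above give
$$\mathbb E_{\nu_t}\big|Z+t\operatorname{tr}(B\Pi)-h(x)-h(y)\big|=O(\tau+t\sqrt\tau).\tag{5}$$

At $t=0$, this and $\mathbb E|Z|=O(\tau)$ yield $\mathbb E_{\nu_0}|h(x)+h(y)|=O(\tau)$. If $(x,y)\sim\nu_0$ and $z=-x-y$, then every two of $x,y,z$ have law $\nu_0$. The identity
$$2h(x)=(h(x)+h(y))+(h(x)+h(z))-(h(y)+h(z))$$
shows that $\mathbb E|h|=O(\tau)$. Every $\nu_t$ has standard marginals, so we may remove $h$ from (5). ■

*Proof of Theorem 4.2, part 2:* Set $t=40C\tau$. For small $\tau$, we have $t\le1/4$, and the bound in Lemma 5.3 is at most $t/20$. Since $t\operatorname{tr}(B\Pi)\ge t/10$, Markov's inequality gives $\nu_t\{Z<0\}\ge1/2$. On the other hand, $\nu_0\{Z<0\}\le\beta$. By data processing,
$$\mathrm{KL}(\nu_t\,\|\,\nu_0)\ge\tfrac12\log\tfrac1\beta-\log2 .$$
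Both laws are products over the coordinate pairs $(x_i,y_i)$. They differ in only $D$ factors, each of which contributes $O(t^2)$ to the divergence. Hence $D=\Omega(\tau^{-2}\log\frac1\beta)$, and Lemma 5.1 completes the proof. ■

## 6. Models Without Loss

The construction combines pairwise independence, as used in [2], with the linearity test of Blum, Luby and Rubinfeld [4].

*Proof of Theorem 1.3:* The variables are $r,s,t$ and $a_x,b_x,c_x$ for $0\le x<n$. Choose $x,y$ uniformly, and write $x+y=z+\kappa n$ with $0\le z<n$ and $\kappa\in\{0,1\}$. The constraint is the integer equation
$$(a_x\oplus r)+(b_y\oplus s)=(c_z\oplus t)+\kappa .$$

We first show that the SDP value is 1. Consider the global distribution in which $r,s,t$ are uniform and the bits $a_x\oplus r$, $b_x\oplus s$, $c_x\oplus t$ have mean $x/n$, all independently. Its indicator functions are our SDP vectors.

For a given constraint, there are random bits $X,Y,X'$ with means $x/n,y/n,z/n$ and $X+Y=X'+\kappa$. To get them, make $X$ and $Y$ never both 1 if $\kappa=0$, and never both 0 if $\kappa=1$. Use these bits as the three parities, with independent uniform $r,s,t$. This local distribution satisfies the constraint and has the same pairwise marginals as the global one.

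Now take a $(0,\delta)$-model on $K$ variables, with an SDP solution of value 1. Put
$$f_1(x)=\|v_{\phi(a_x),1}-v_{\phi(r),1}\|^2 .$$
Define $f_2$ and $f_3$ in the same way from $(b_x,s)$ and $(c_x,t)$. Each $f_j$ takes at most $K$ values. Regard $g_j(x)=f_j(x)-x/n$ as a function on $\mathbb Z/n$. Taking expectations in any remaining constraint gives
$$g_1(x)+g_2(y)=g_3(x+y).$$

Fix $h\in\mathbb Z/n$. With probability more than $2/3$, the constraints indexed by $(x+h,y)$ and $(x,y+h)$ both remain. In that case $g_1(x+h)-g_1(x)=g_2(y+h)-g_2(y)$. Fixing a suitable $y$, we see that $g_1(x+h)-g_1(x)$ takes a single value $\psi(h)$ for more than $2/3$ of all $x$.

Any three events of probability more than $2/3$ intersect, so $\psi(h+h')=\psi(h)+\psi(h')$. A homomorphism $\mathbb Z/n\to\mathbb R$ is zero. Thus $g_1$ agrees on more than $2/3$ of all pairs of points, and so it is constant on more than $2n/3$ points. On these points $f_1$ is injective, which gives $K>2n/3$. ■

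## 7. An Uncomputable Integrality Gap

The reduction for Theorem 1.4 passes through two intermediate objects.

*Torus systems:* A torus system consists of a rational polytope $T$ and rational affine maps $N,u_1,\dots,u_r,w$ from $T$ to $\mathbb R^n$. We require $|u_i|,|w|\le N$ coordinatewise on $T$. For rational $t\in T$, put
$$G_t=\prod_j\mathbb Q/N_j(t)\mathbb Z,$$
taking the $j$th factor to be trivial if $N_j(t)=0$. Let $U_t$ be the finite subgroup generated by the $u_i(t)$. The system is *solvable* if $w(t)\in U_t$ for some rational $t\in T$.

*Polyhedral CSPs:* A polyhedral CSP $\Gamma$ is a finite list of pairs $(K,R)$, where $K\subset(\mathbb R^M)^\ell$ is a rational polytope and $R\subseteq[L]^\ell$. A constraint is such a pair together with a rational point $(\xi_1,\dots,\xi_\ell)\in K$. A coloring $f:\mathbb Q^M\to[L]$ satisfies it if $(f(\xi_1),\dots,f(\xi_\ell))\in R$. An instance is a finitely supported distribution on constraints. Let $\mathrm{val}(\Gamma)$ be the infimum, over instances, of the largest weight that a coloring satisfies.

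**Lemma 7.1:** Solvability of torus systems is undecidable.

**Lemma 7.2:** Given a torus system and a rational $\gamma\in(0,1)$, one can compute $\Gamma$ such that $\mathrm{val}(\Gamma)\le\gamma$ if the system is solvable, and $\mathrm{val}(\Gamma)\ge1-\gamma$ otherwise.

**Lemma 7.3:** Given $\Gamma$ and a rational $\gamma\in(0,1)$, one can compute $\Lambda$ with payoffs in $\{0,1-\gamma,1\}$ such that
$$(1-\gamma)^2\,\mathrm{val}(\Gamma)\le S^{\mathrm{lp}}_\Lambda(1)\le\mathrm{val}(\Gamma)+\gamma .$$

*Proof of Theorem 1.4:* Apply Lemmas 7.2 and 7.3 with $\gamma/3$. A solvable system gives $S^{\mathrm{lp}}_\Lambda(1)\le2\gamma/3$. An unsolvable one gives $S^{\mathrm{lp}}_\Lambda(1)\ge(1-\gamma/3)^3\ge1-\gamma$. By Lemma 7.1, no algorithm distinguishes these cases. ■

*Proof of Corollary 1.5:* Whether $\mathrm{lp}(\mathcal P)=1$ depends only on the support of $\mathcal P$, and this property passes to subsets of the support. On a given number of variables there are finitely many supports. For each of them, minimizing $\mathrm{opt}$ over the weights is a linear program. A computable size bound would therefore contradict Theorem 1.4. ■

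### 7.1. Arithmetic on a Torus

For a nonzero rational tuple $y$, let $\gcd(y)$ be the positive generator of $\sum_j\mathbb Zy_j$. The *height* of $y$ is $H(y)=\max_j|y_j|/\gcd(y)$. It is unchanged by scaling.

**Theorem 7.4 (Garcia-Fritz, Pasten and Vidaux [10, Theorem 1.2]):** No algorithm decides whether a finite system of polynomial equations over $\mathbb Q$ and comparisons $H(1,X_I)\le H(1,X_J)$ has a rational solution. Here $X_I$ and $X_J$ are tuples of the unknowns.

*Proof of Lemma 7.1:* Take a system as in Theorem 7.4. By adding unknowns, assume that its equations have the forms $X_i=1$, $X_i+X_j=X_l$ and $X_iX_j=X_l$. Substitute $X_i=x_i/x_0$, with $x_0\ne0$.

The comparison $H(x_0,x_I)\le H(x_0,x_J)$ holds exactly when there are rationals $z_i$, for $i\in\{0\}\cup I$, with
$$z_0\ne0,\qquad x_0z_i=z_0x_i,\qquad z_i\in\sum_j\mathbb Zx_j,\qquad|z_i|\le\max_j|x_j|,$$
where $j$ ranges over $\{0\}\cup J$. Indeed, such a tuple $z$ is proportional to $(x_0,x_I)$ and has height at most $H(x_0,x_J)$. Conversely, if the comparison holds, take $z$ to be $(x_0,x_I)$ scaled to have the same gcd as $(x_0,x_J)$.

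For each comparison, guess an index and a sign attaining the maximum. This gives finitely many systems, and it suffices to convert each into a torus system. Each is invariant under positive scaling. It consists of homogeneous linear equations, weak homogeneous linear inequalities, and conditions of three further kinds:

(i) $z\in\sum_j\mathbb Zx_j$, where $|z|,|x_j|\le N$ and $N$ is one of the $\pm x_j$;

(ii) $x\ne0$;

(iii) $x_0d=bc$, for unknowns $b,c,d$.

Restrict all these unknowns to $[-1/3,1/3]$. We express each of the three kinds by membership conditions modulo an affine modulus.

Condition (i) is already a membership condition modulo $N$.

For (ii), introduce an unknown $N\in[1,2]$ and require $N/2\in\mathbb Zx+\mathbb ZN$. This fails if $x=0$. If $x\ne0$, it holds whenever $x/N$ has even denominator, and some rational $N\in[1,2]$ has this property.

For (iii), require
$$b\in\mathbb Zx_0+\mathbb Z,\qquad(c,d)\in\mathbb Z(x_0,b)+N\mathbb Z^2\quad\text{for both }N=1\text{ and }N=1+x_0 .\tag{6}$$
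Suppose (6) holds, and write $x_0=p/s$ in lowest terms. Then $b\in\frac1s\mathbb Z$, so $x_0d-bc\in\frac Ns\mathbb Z$ for both values of $N$. It follows that
$$s(x_0d-bc)\in\mathbb Z\cap\tfrac{s+p}s\mathbb Z=(s+p)\mathbb Z .$$
So $x_0d-bc$ is an integer multiple of $1+x_0\ge2/3$. Its absolute value is at most $2/9$, and hence it is zero.

Conversely, take a solution of the homogeneous system, scale it to integers, and divide it by a sufficiently large prime $s$. Write $(x_0,b,c,d)=(A,B,C,D)/s$, so that $AD=BC$. Since $A$ is invertible modulo $s$, we have $b\in\mathbb Zx_0+\mathbb Z$. The integer $A$ is also invertible modulo $s+A$. For either modulus, $m\equiv CA^{-1}$ satisfies $(C,D)\equiv m(A,B)$. So all conditions (6) hold.

Finally, give each membership condition its own coordinates and its own generators. Their conjunction is then a single membership condition in the product torus. The linear conditions define $T$, and the bounds $|u_i|,|w|\le N$ hold by construction. ■

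### 7.2. Testing Membership

We use the relative property (T) of $(\mathrm{SL}_2(\mathbb Z)\ltimes\mathbb Z^2,\ \mathbb Z^2)$, in the following standard form.

**Theorem 7.5 (Kazhdan, Margulis; see [16] and [20, Section 2]):** There is an absolute constant $\kappa$ such that, for every unitary representation $\pi$ of $\mathrm{SL}_2(\mathbb Z)\ltimes\mathbb Z^2$, every vector $\zeta$ and every $v\in\mathbb Z^2$,
$$\|\pi(v)\zeta-\zeta\|\le\kappa\max_s\|\pi(s)\zeta-\zeta\| .$$
Here $s$ ranges over $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ and the two unit translations.

*Proof of Lemma 7.2:* The points to be colored are pairs $(t,Y)$. Here $t\in T$ is rational, and $Y$ is a $2\times2$ matrix whose entries are rational vectors in the box $[0,N(t)]$. Such a matrix represents an element of $G_t^{2\times2}$.

A *move* either adds one row of $Y$ to the other, or adds some $u_i(t)$ to one entry. A *probe* adds $w(t)$ to one entry. There are $2+4r$ moves and four probes.

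Fix an integer $m\ge4r\kappa^2/\gamma$. A constraint consists of the following points, all with the same $t$:

- for each move, $m$ pairs, each consisting of a point and its image under that move;
- one further point, together with its images under the four probes.

The relation $R$ requires every move pair to be monochromatic, and at least one probe to change the color. We use $L=\lceil1/\gamma\rceil$ colors.

Each coordinate of an image is an affine expression in $t$ and $Y$, minus $eN_j(t)$ for some $e\in\{-2,\dots,2\}$. Each choice of these integers defines a rational polytope. This gives a polyhedral CSP $\Gamma$.

*Unsolvable systems:* For each $t$, color each orbit of the group generated by the moves independently at random. All move pairs are then monochromatic. We claim that some probe always leaves the orbit of $Y$. Every constraint then holds with probability at least $1-1/L$, and so $\mathrm{val}(\Gamma)\ge1-\gamma$.

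Suppose the claim fails, and pass to $G_t/U_t$, where $\bar w\ne0$. For each matrix unit $E_{ab}$, there is $g_{ab}\in\mathrm{SL}_2(\mathbb Z)$ with
$$\bar Y+\bar wE_{ab}=g_{ab}\bar Y .$$
In particular, $\bar w$ belongs to the finite abelian group generated by the entries of $\bar Y$. Choose a surjective homomorphism $\chi$ from this group to some $\mathbb Z/p$, with $p$ not necessarily prime, such that $\chi(\bar w)\ne0$.

Apply $\chi$ entrywise to the four equations and take determinants. We find that $\chi(\bar w)$ times each entry of $\chi(\bar Y)$ is zero. These entries generate $\mathbb Z/p$, so $\chi(\bar w)=0$, a contradiction.

*Solvable systems:* Fix $t$ with $w(t)\in U_t$, and fix a representative in the box for each element of $U_t$. Form an instance by choosing all the starting points of a constraint independently and uniformly from $U_t^{2\times2}$. Given a coloring $f$, let $\beta$ be the maximum of $\Pr_Y\{f(sY)\ne f(Y)\}$ over the moves $s$.

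Fix a column and an index $i$. The group $\mathrm{SL}_2(\mathbb Z)\ltimes\mathbb Z^2$ acts on $U_t^{2\times2}$ as follows. Matrices act by left multiplication, and $v\in\mathbb Z^2$ adds $(v_1u_i,v_2u_i)^T$ to the chosen column. The four generators act by moves.

Apply Theorem 7.5 to the function $\zeta\in L^2(U_t^{2\times2};\mathbb C^L)$ that sends $Y$ to the basis vector indexed by $f(Y)$. For every group element $g$,
$$\|\pi(g)\zeta-\zeta\|^2=2\Pr\{f(gY)\ne f(Y)\}.$$
So adding any fixed integer multiple of $u_i$ to an entry changes the color with probability at most $\kappa^2\beta$.

A probe is a composition of $r$ such translations, each of which preserves the uniform distribution. It therefore changes the color with probability at most $r\kappa^2\beta$. By independence, $f$ satisfies weight at most
$$(1-\beta)^m\cdot4r\kappa^2\beta\le4r\kappa^2/m\le\gamma .\qquad■$$

### 7.3. From Polytopes to Payoffs

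We represent rational points as LP marginals. The correspondence between rational distributions and tuples used below is standard in the study of the basic LP [3]. Encoding a computation in LP marginals is also the approach of [13].

*Proof of Lemma 7.3:* After an injective rational affine change of coordinates, which may increase $M$, assume that every component $\xi_i$ of a point of a polytope $K$ is a strictly positive probability vector on $[M]$, with $M\ge2$. Let $D$ be a common denominator for the vertices of all these polytopes. Choose $m$ with $\ell D2^{1-m}\le\gamma$, and let $L'=\lceil1/\gamma\rceil$.

The alphabet of $\Lambda$ is the disjoint union of $[M]$ and $[L']\times[L]$. The *color* of a label in $[L']\times[L]$ is its second coordinate. For each pair $(K,R)$ there is one payoff function. Its arguments form $\ell$ *groups*, each consisting of $D$ *blocks* of $m$ positions. The payoff is zero unless every block is constant. When every block is constant, the payoff is:

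- $1$, if all labels lie in $[M]$ and the empirical distributions of the $\ell$ groups form a point of $K$;
- $1-\gamma$, if all labels lie in $[L']\times[L]$ and some group contains two different labels;
- $1-\gamma$, if each group has a single label from $[L']\times[L]$ and the colors of these labels form a tuple in $R$;
- $0$, otherwise.

*Lower bound:* Let $\mathrm{lp}(\mathcal P)=1$. The LP solutions of value 1 form a rational polytope, so we may choose a rational one. Let $\xi(v)$ be the marginal of variable $v$, which is supported on $[M]$. Variables in one block have equal marginals. By convexity, the average marginals of the groups of a constraint form a point of its polytope $K$.

Call a constraint *pure* if the variables within each of its groups have equal marginals. The pure constraints, if there are any, form an instance of $\Gamma$. So some coloring $f$ satisfies at least a $\mathrm{val}(\Gamma)$ fraction of their weight.

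Let $h$ be a uniformly random map from marginals to $[L']$, and label $v$ by $(h(\xi(v)),f(\xi(v)))$. All blocks are constant. A pure constraint satisfied by $f$ pays $1-\gamma$. An impure constraint pays $1-\gamma$ with probability at least $1-1/L'$. Hence $\mathrm{opt}(\mathcal P)\ge(1-\gamma)^2\,\mathrm{val}(\Gamma)$.

*Upper bound:* Let $\mathcal I$ be an instance of $\Gamma$. Create a *cloud* of $n$ variables for each point $\xi$ that occurs in it. To sample a constraint of $\mathcal P$, first sample a constraint of $\mathcal I$, on points $\xi_1,\dots,\xi_\ell$. Fill group $i$ with independent uniform variables from the cloud of $\xi_i$. Condition on all these variables being distinct, which changes the distribution by $o(1)$ as $n\to\infty$.

We check that $\mathrm{lp}(\mathcal P)=1$. Choose a random vertex of $K$ with mean $(\xi_1,\dots,\xi_\ell)$. In each group, take $D$ labels with the empirical distribution that this vertex prescribes, and assign them to the blocks in uniformly random order. The payoff is always 1, and every variable in the cloud of $\xi$ has marginal $\xi$.

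Now fix any assignment, and choose a most frequent label in each cloud. Let $f(\xi)$ be the color of that label, or an arbitrary color if the label lies in $[M]$. Every other label has frequency at most $1/2$. So, before conditioning, the probability that some block is constant with a label other than the chosen one is at most $\ell D2^{1-m}\le\gamma$.

Outside this event, a positive payoff requires every group to carry only the chosen label of its cloud. The payoff cannot be 1, because no component of a point of $K$ is a point mass. So $f$ satisfies the sampled constraint of $\mathcal I$. Thus
$$\mathrm{opt}(\mathcal P)\le\mathrm{opt}(\mathcal I)+\gamma+o(1).$$
Let $n\to\infty$ and take the infimum over $\mathcal I$. ■

## 8. Appendix

### 8.1. Linear Robustness

The argument adapts the surgery and smoothing of [19]. We correct the vectors by linear combinations and track their inner products directly, which avoids the square root.

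*Proof of Theorem 4.1:* We may assume that every variable occurs in a constraint. For each variable $i$, choose such a constraint $P_i$, and let $p_i$ be the marginal of $\mu_{P_i}$ on $i$. By the diagonal cases of (1), every other marginal on $i$ is within $2\eta$ of $p_i$ in each entry. Set
$$c_{i,a}=w_{i,a}-p_i(a)\sum_bw_{i,b},$$
so that $\sum_ac_{i,a}=0$. For $i,j\in V(P)$, define
$$\Delta^P_{ij}(a,b)=p_i(a)p_j(b)+\langle c_{i,a},c_{j,b}\rangle-\mu_P(x_i=a,\ x_j=b).$$
Expanding the inner product shows that $|\Delta^P_{ij}(a,b)|\le((q+1)^2+4)\eta$. The row sums of $\Delta^P_{ij}$ are
$$\Delta^P_i(a)=p_i(a)-\mu_P(x_i=a).$$
These numbers sum to zero and have absolute value at most $2\eta$.

Let $\theta=Ck^2q^4\eta$ for a large constant $C$. If $\theta>1$ there is nothing to prove, so assume $\theta\le1$.

*Vectors:* The symmetric matrix $\Delta^{P_i}_{ii}$ has zero row sums and operator norm $O(q^3\eta)$. Hence, with $J$ the all-ones matrix,
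$$\theta\,(I/q-J/q^2)-(1-\theta)\Delta^{P_i}_{ii}$$
is positive semidefinite. Realize it as the Gram matrix of vectors $n_{i,a}$, using a new orthogonal subspace for each $i$. With two further orthonormal directions $e_1,e_2$, define
$$v_{i,a}=\sqrt{1-\theta}\,\big(p_i(a)e_1+c_{i,a}\big)+\frac{\sqrt\theta}q\,e_2+n_{i,a},\qquad v_0=\sqrt{1-\theta}\,e_1+\sqrt\theta\,e_2 .$$
The vectors of a single variable are orthogonal, and
$$\|v_{i,a}\|^2=\langle v_{i,a},v_0\rangle=(1-\theta)p_i(a)+\theta/q.\tag{7}$$
For distinct $i,j\in V(P)$,
$$\langle v_{i,a},v_{j,b}\rangle=(1-\theta)\big(\mu_P(x_i=a,\ x_j=b)+\Delta^P_{ij}(a,b)\big)+\theta/q^2.\tag{8}$$

*Distributions:* Let $s=|V(P)|$. With the sums ranging over $V(P)$, put
$$g_P(x)=q^2\sum_{i<j}\Delta^P_{ij}(x_i,x_j)-(s-2)\,q\sum_i\Delta^P_i(x_i).$$
For uniform $x$, this function has mean zero. Its conditional mean is $q\Delta^P_i(x_i)$ given $x_i$, and $q^2\Delta^P_{ij}(x_i,x_j)$ given two distinct coordinates $x_i,x_j$. Also $|g_P|\le\theta$ when $C$ is large. Therefore
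$$\mu'_P(x)=(1-\theta)\mu_P(x)+q^{-s}\big(\theta+(1-\theta)g_P(x)\big)$$
is a probability distribution with marginals (7) and (8), and the new solution is feasible. The second summand is a nonnegative measure of mass $\theta$, so the value is at least $\alpha-2\theta$. ■
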